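# Discounted Negotiation Is Optimal for Strategic Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with mean-variance utilities form a network of bilateral contracts, and each can misstate the returns it expects. We ask how much welfare can be guaranteed by *any* procedure with voluntary participation and zero-sum payments. For $n$ agents with arbitrarily correlated private information, the answer is exactly a $1-\xi^2$ fraction of the first best, where $\xi=\frac12(\sqrt{n^2+4n-4}-n)$. This is $2\sqrt2-2$ for two agents and about $4/n$ for many. It is attained by the negotiation protocol of Jalan and Chakrabarti, run with every risk aversion divided by $1+\xi$. The protocol ignores the prior, yet its guarantee cannot be beaten by mechanisms that know the prior and choose their equilibrium. For independent information, we find the optimal guarantee exactly on every network, as an explicit function of one eigenvalue. It follows that the protocol is within a factor $3/2$ of optimal on every network. In factor models, the guarantee depends on the number of risk factors and not on the number of agents.

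## 1 Introduction

A firm that negotiates a contract gains by understating how much it wants the deal. When every firm does so, useful contracts shrink. In a network the damage can spread, because one contract may be worth holding only as a hedge for another.

Jalan and Chakrabarti [JC24] model this situation. Agents announce the returns they expect, and contracts and prices are set as though the announcements were true. They compute the equilibria of this game and show that strategic behavior can hurt the strategic agents themselves. They leave its welfare properties open.

A welfare bound for one protocol would not tell us whether the protocol is to blame. The loss might be unavoidable whenever information is private. So we ask:

> (Q1) What fraction of the optimal welfare can any mechanism guarantee?

Standard tools do not settle this. Each agent's private information is $n$-dimensional, hedging makes contracts complementary, and agents may know a great deal about each other. Moreover, optimal mechanisms for correlated information usually rely on side bets tuned to the prior. This raises a second question:

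> (Q2) Can the best guarantee be reached without knowing the agents' information?

We answer both questions.

**An optimal protocol.** We run the protocol of [JC24] as if agents were less risk averse than they are. The right discount gives a guarantee that holds for every information structure and every set of strategic agents (Theorem 3.4). Our main result is that no mechanism has a better guarantee for $n$-agent networks (Theorem 4.1).

**Exact limits on every network.** For independent information, we determine the worst-case ratio of second-best to first-best welfare on each network (Theorem 4.3). It depends on the network through a single number $\lambda$. As a consequence, discounted negotiation is within a factor $3/2$ of optimal on every network.

**Learning and model networks.** No-regret learners reach the guarantee without estimating each other's beliefs (Proposition 5.1). For $d$-factor risk models, $\lambda=O(d)$, and we find the exact optimal guarantee in the isotropic case (Section 6).

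## 2 Background and Related Work

**Second-best trade.** Private information rules out efficient bilateral trade [MS83]. Deng et al. [DMSW22] showed that a constant fraction of the gains survives, and Liu et al. [LQRW26] showed that the tight fraction is $1/2$. This now extends to matching markets [BLWZ26] and multidimensional two-sided markets [BCWWX26]. These results assume independent agents, additive values and downward-closed constraints. Our networks have complementarities, and no constant fraction is possible. The obstacle resembles free riding in public good provision [MP90].

**Correlated information.** For generic correlated priors, side bets restore efficiency [CM88], even with a balanced budget when there are at least three agents [KS08]. We study the worst prior. The closest work is that of Brooks and Du [BD23, BD24], who find mechanisms with unimprovable guarantees across information structures. Their public goods model has interdependent values and a known lower bound on the social value. Ours has private values, no such bound, and a multiplicative benchmark. From their work we take the method of certifying optimality through adjacent downward incentive constraints, and the idea of a prior that depends on the sum of the signals.

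**Strategic markets.** Worst-case optimality of a simple market rule was studied asymptotically in [SW02]. Mechanisms for divisible exchange appear in [LR01, AS21], misreported beliefs in risk sharing in [AK17], and welfare bounds for the Walrasian mechanism in [BLNP14]. Our equilibrium calculation is the Hilbert space argument of team theory [Rad62]. We also use virtual values [Mye81], budget-balancing transfers [AGV79], and social concavity [EMN09].

**Notation.** The vectors $\mathbf e_i$ are the standard basis, and $\mathbf w_i=W\mathbf e_i$ is column $i$ of $W$. We write $\|W\|^2=\sum_i2\gamma_i\mathbf w_i^T\Sigma\mathbf w_i$, with $\gamma_i$ and $\Sigma$ as below.

**Background: honest network formation.** There are $n\ge2$ agents. A symmetric matrix $W\in\mathbb R^{n\times n}$ lists their contract sizes. Agent $i$ expects returns $\boldsymbol\mu_i$ and has risk aversion $\gamma_i>0$. If she pays $p_i$, her utility is

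$$g_i=\mathbf w_i^T\boldsymbol\mu_i-\gamma_i\mathbf w_i^T\Sigma\mathbf w_i-p_i .$$

The covariance $\Sigma\succ0$ and the matrix $\Gamma=\mathrm{diag}(\gamma_i)$ are public. We call $(\Gamma,\Sigma)$ the *network*. The matrix $M$ has columns $\boldsymbol\mu_i$, and *welfare* is $\sum_ig_i$.

**Theorem 2.1 (Stable point [JCS24]).** *For every $(M,\Gamma,\Sigma)$ there is a unique pair $W=W^T$, $P=-P^T$ with $\boldsymbol\mu_i-P\mathbf e_i=2\gamma_i\Sigma\mathbf w_i$ for all $i$.*

At this stable point agent $i$ pays $p_i=\mathbf w_i^TP\mathbf e_i$, and these payments sum to zero. Its contract matrix $W^*$ maximizes welfare. We write $\mathrm{OPT}$ for the maximum.

## 3 Discounted Negotiations

We first specify what agents know and which procedures are allowed.

**Definition 3.1 (Information structure).** An information structure is a commonly known joint distribution of types $t_1,\dots,t_n$, together with square-integrable returns $\boldsymbol\mu_i=\boldsymbol\mu_i(t_i)$. Agent $i$ observes $t_i$. The first best is $\mathrm{FB}=\mathbb E[\mathrm{OPT}]$, which we assume is positive.

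The full-information model of [JC24] is the case of deterministic types.

**Definition 3.2 (Admissible mechanism).** A mechanism is any game that outputs a contract matrix $W$ and payments $p_i$, possibly at random. A mechanism with a Bayes–Nash equilibrium is *admissible* if:

1. the payments always sum to zero, and
2. each agent's expected utility, given her type, is nonnegative.

We require $\mathbb E\|W\|^2$ and $\mathbb E|p_i|$ to be finite. The second best $\mathrm{SB}$ is the supremum of expected welfare over admissible mechanisms, with all agents strategic. The network's *optimal guarantee* $G$ is the infimum of $\mathrm{SB}/\mathrm{FB}$ over information structures. Restricting to independent types gives $G_{\rm ind}$.

Thus the designer may tailor both the game and its equilibrium to the prior.

**Definition 3.3 (Pivotality).** Let $\mathrm{OPT}_{-i}$ be the maximum welfare subject to $\mathbf w_i=0$. The pivotality of a network is

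$$\lambda=\max_{M:\ \mathrm{OPT}>0}\ \frac{\sum_i(\mathrm{OPT}-\mathrm{OPT}_{-i})}{\mathrm{OPT}} .$$

It counts how many agents can simultaneously claim to be responsible for the whole surplus. Lemma A.1 shows that $\lambda$ is the top eigenvalue of an explicit matrix, and that $2\le\lambda\le n$. Define

$$\xi(\lambda)=\tfrac12\Big(\sqrt{\lambda^2+4\lambda-4}-\lambda\Big),\qquad \rho(\lambda)=1-\xi(\lambda)^2 .$$

Equivalently, $\xi$ is the root in $(0,1)$ of $\lambda(1-\xi)=1+\xi^2$.

> **Algorithm 1: Discounted Negotiation**
>
> **Input:** a network $(\Gamma,\Sigma)$ and a bound $\bar\lambda\ge\lambda$.
>
> 1. Set $c=1+\xi(\bar\lambda)$.
> 2. Collect announced returns $M'$ from all agents simultaneously.
> 3. Return the stable point for $(M',\Gamma/c,\Sigma)$.

As in [JC24], agents in a set $S$ choose their announcements strategically, and the others are truthful. Strategies are square-integrable. Taking $c=1$ would give the original protocol. All proofs are in the Appendix.

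**Theorem 3.4 (Guarantee).** *For every information structure and every $S$, Algorithm 1 has a unique equilibrium. It is pure and admissible, and its expected welfare is at least $\rho(\bar\lambda)\,\mathrm{FB}$.*

The discount inflates all contracts by the factor $c$. Strategic shading then divides each component of the network by a factor between $1$ and $\lambda+c-1$. Components that no agent can foresee are not shaded, while commonly known ones are shaded most. Our choice of $c$ makes the largest overshoot equal to the largest undershoot.

## 4 Outcomes for Arbitrary Mechanisms

Algorithm 1 uses neither the prior nor $S$. Our main theorem says that knowing them does not improve the worst case.

**Theorem 4.1 (No mechanism does better).** *For every $n\ge2$ and $\epsilon>0$ there is an $\eta>0$ with the following property. Every $n$-agent network with $\lambda\ge n-\eta$ has an information structure, with finitely many types, for which*

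$$\mathrm{SB}\le(\rho(n)+\epsilon)\,\mathrm{FB}.$$

Example 6.2 gives networks with $\lambda$ arbitrarily close to $n$. Combining this with Theorem 3.4 answers both questions.

**Corollary 4.2 (The optimal guarantee).** *The infimum of $G$ over $n$-agent networks is exactly $\rho(n)$, and Algorithm 1 attains it. Every two-agent network has $G=2\sqrt2-2$, attained by dividing risk aversions by $\sqrt2$.*

The hard prior first draws the total value of a joint trade. It then splits this value among the agents uniformly over a huge simplex. An agent's own share says almost nothing about the total. Also, a unit understatement changes the total in the same way whoever makes it, so zero-sum side bets cannot single out the liar.

With independent types, we can solve every network exactly.

**Theorem 4.3 (Independent types).** *Every network has $G_{\rm ind}=\rho_{\rm ind}(\lambda)$, where*

$$\rho_{\rm ind}(\lambda)=\min_{1/\lambda\le s\le1}\ \frac{s\,(2\lambda s-\lambda s^2-1)}{(\lambda+1)s-s^2-1}.$$

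*This guarantee is attained by direct mechanisms that set $W=u\,\mathbb E[W^*]+k\,(W^*-\mathbb E[W^*])$, for scalars $u,k$ that depend on the prior.*

The coordinates of each $\boldsymbol\mu_i$ may be arbitrarily correlated, and no regularity is assumed.

**Corollary 4.4 (Near-optimality on every network).** *Every network satisfies*

$$\rho(\lambda)\le G\le G_{\rm ind}\le\tfrac32\,\rho(\lambda).$$

The table compares these guarantees. Its first row comes from setting $c=1$ in the proof of Theorem 3.4.

| $\lambda$ | 2 | 3 | 4 | 10 | large |
|---|---|---|---|---|---|
| No discount: $(2\lambda-1)/\lambda^2$ | 0.750 | 0.556 | 0.438 | 0.190 | $2/\lambda$ |
| Algorithm 1: $\rho$ | 0.828 | 0.685 | 0.583 | 0.310 | $4/\lambda$ |
| Independent types: $\rho_{\rm ind}$ | 0.927 | 0.823 | 0.731 | 0.423 | $(3+2\sqrt2)/\lambda$ |

**Remark 4.5 (Other markets).** The proofs of these theorems use only three facts. Utilities are strictly concave quadratics with public Hessians. The feasible allocations form a subspace that projects onto each agent's coordinates. Finally, $\lambda>1$. So the theorems also cover forbidden edges, agent-specific covariances and multi-asset exchange. A public good with quadratic costs has $\lambda=n$, so its optimal guarantee is exactly $\rho(n)$.

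## 5 Learning from Repeated Negotiations

In [JC24], an agent must estimate $M$ and $S$ before she can play optimally. Repeated play removes this need. Fix $M$ and run Algorithm 1 for $T$ rounds, producing $W^1,\dots,W^T$. Let $W^{\rm eq}$ be the full-information equilibrium network. Let $R_i$ be agent $i$'s regret against any set of fixed announcements that contains her equilibrium announcement.

**Proposition 5.1.** *For every sequence of play,* $\ \sum_{\tau=1}^T\|W^\tau-W^{\rm eq}\|^2\le2\sum_{i\in S}R_i$.

So if the regrets are $o(T)$, average welfare is at least $\rho(\bar\lambda)\mathrm{OPT}-o(1)$. An agent can compute the gradient of her utility from her own returns, announcement and contracts, together with $(\Gamma,\Sigma)$; see Eq. (4).

## 6 Factor Networks

Covariances are commonly modeled as idiosyncratic risk plus a few shared factors. Pivotality is then bounded independently of $n$.

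**Proposition 6.1.** *Let $\Sigma=\Delta+LL^T$, with $\Delta\succ0$ diagonal and $L\in\mathbb R^{n\times d}$. Then $\lambda\le2d+2$. If $\Delta$ is a multiple of $\Gamma$, then $\lambda\le d+2$.*

**Example 6.2 (One investor, $n-1$ funds).** Let $\mathbf v=(0,1,\dots,1)^T/\sqrt{n-1}$ and $\Gamma=I$, and set

$$\Sigma=(1+\epsilon)I-\mathbf e_1\mathbf e_1^T-\mathbf v\mathbf v^T .$$

The investor (agent 1) is a nearly safe counterparty, and an equal position in all the funds is nearly riskless. This is $\epsilon I$ plus $n-2$ factors, and $\lambda\ge n/(1+2\epsilon n)$.

**Corollary 6.3.** *Over all networks of any size with $\Gamma=I$ and $\Sigma=\sigma I+LL^T$, where $\sigma>0$ and $L$ has $d$ columns, the infimum of $G$ is exactly $\rho(d+2)$. Algorithm 1 with $\bar\lambda=d+2$ attains it.*

The simulated networks of [JC24] have this form. With two factors, Algorithm 1 keeps more than 58% of the optimal welfare, however many agents there are.

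## 7 Conclusions and Future Work

Rescaling one public parameter turns the protocol of [JC24] into a mechanism with the best possible worst-case guarantee. The remaining loss is forced by private information.

Some cases remain open. For a fixed network with $n\ge3$ and correlated types, we determine $G$ only within a factor $3/2$. Theorem 4.1 needs payments to balance in every outcome, and balance in expectation might permit more. We also do not know whether $\lambda\le d+2$ holds for all factor models.

## A Proofs and Additional Theoretical Results

### A.1 Preliminaries

Equip $\mathbb R^{n\times n}$ with the inner product $\langle X,Y\rangle=\sum_i2\gamma_i(X\mathbf e_i)^T\Sigma(Y\mathbf e_i)$. Let $H_i$ be the matrices supported on column $i$, and let $X_i\in H_i$ be the component of $X$ there. Let $\mathcal V$ be the symmetric matrices, and $\Pi$ the orthogonal projection onto $\mathcal V$.

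Let $a_i\in H_i$ have column $(2\gamma_i\Sigma)^{-1}\boldsymbol\mu_i$, and put $a=\sum_ia_i$. Then

$$g_i=\langle a_i,W_i\rangle-\tfrac12\|W_i\|^2-p_i .$$

The matrix with columns $(2\gamma_i\Sigma)^{-1}P\mathbf e_i$ is orthogonal to $\mathcal V$ exactly when $P$ is antisymmetric. Hence $W^*=\Pi a$. For zero-sum payments,

$$\sum_ig_i=\langle W^*,W\rangle-\tfrac12\|W\|^2=\tfrac12\|W^*\|^2-\tfrac12\|W-W^*\|^2. \tag{1}$$

Define $D_i:H_i\to H_i$ by $D_ix=(\Pi x)_i$. Let $\mathcal V_{-i}=\{W\in\mathcal V:W_i=0\}$, and let $\Pi_i$ be the orthogonal projection of $\mathcal V$ onto $\mathcal V\cap\mathcal V_{-i}^\perp$.

**Lemma A.1.** *We have $0\prec D_i\preceq I$. For $W\in\mathcal V$,*

$$\Pi_iW=\Pi D_i^{-1}W_i,\qquad\|\Pi_iW\|^2=\langle W_i,D_i^{-1}W_i\rangle .$$

*The pivotality $\lambda$ is the largest eigenvalue of $A=\sum_i\Pi_i$, and $2\le\lambda\le n$.*

*Proof.* The operator $D_i$ is self-adjoint, with $\langle x,D_ix\rangle=\|\Pi x\|^2\le\|x\|^2$. Each $x\in H_i$ equals $W_i$ for some symmetric $W$, and then $\langle\Pi x,W\rangle=\|x\|^2$. So $D_i\succ0$.

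Let $Y=\Pi D_i^{-1}W_i$. Then $Y_i=W_i$, so $W-Y\in\mathcal V_{-i}$. Also $Y\perp\mathcal V_{-i}$. Thus $Y=\Pi_iW$, and $\|Y\|^2=\langle Y,W\rangle=\langle D_i^{-1}W_i,W_i\rangle$.

By (1), $\mathrm{OPT}=\frac12\|W^*\|^2$ and $\mathrm{OPT}-\mathrm{OPT}_{-i}=\frac12\|\Pi_iW^*\|^2$. Since $W^*$ ranges over all of $\mathcal V$, we get $\lambda=\|A\|\le n$. The vector representing the functional $W\mapsto W_{12}$ is fixed by both $\Pi_1$ and $\Pi_2$, so $\lambda\ge2$. ∎

Both impossibility proofs use the same one-dimensional family of returns. Let $Z$ be a unit top eigenvector of $A$, and put $Z^i=\Pi_iZ$. Then

$$\sum_iZ^i=\lambda Z,\qquad\sum_i\|Z^i\|^2=\lambda,\qquad\sum_i\|Z^i-Z\|^2=n-\lambda. \tag{2}$$

For scalars $\theta_i$, set $a_i=\theta_iD_i^{-1}Z_i$. By Lemma A.1,

$$g_i=\theta_i\langle Z^i,W\rangle-\tfrac12\|W_i\|^2-p_i,\qquad W^*=\sum_i\theta_iZ^i. \tag{3}$$

### A.2 Proof of Theorem 3.4

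Let $c\in[1,2]$ and $\chi=2/c-1\in[0,1]$. Represent agent $i$'s announcement by $r_i\in H_i$, in the same way that $a_i$ represents $\boldsymbol\mu_i$. The stable point for $(M',\Gamma/c,\Sigma)$ has

$$W=c\,\Pi\sum_ir_i,\qquad p_i=\langle r_i-W_i/c,\,W_i\rangle .$$

Therefore

$$g_i=\langle a_i-r_i,W_i\rangle+\tfrac\chi2\|W_i\|^2,\qquad\nabla_{r_i}g_i=-W_i+cD_i(a_i-r_i+\chi W_i). \tag{4}$$

The Hessian in $r_i$ is $-cD_i(2I-(2-c)D_i)\prec0$. Put $x_i=\mathbb E[W_i\mid t_i]$ and $\Lambda_i=D_i^{-1}+(c-2)I\succeq0$. By strict concavity, $r_i$ is a best response if and only if the conditional gradient vanishes, that is,

$$r_i=a_i-\Lambda_ix_i/c. \tag{5}$$

**Existence and uniqueness.** On the Hilbert space of square-integrable $\mathcal V$-valued functions of $t$, define

$$\mathcal TW=\Pi\sum_{i\in S}\Lambda_i\,\mathbb E[W_i\mid t_i].$$

We have $\mathbb E\langle W',\mathcal TW\rangle=\sum_{i\in S}\mathbb E\langle x_i',\Lambda_ix_i\rangle$, so $\mathcal T$ is self-adjoint and positive semidefinite. Jensen's inequality and Lemma A.1 give

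$$\mathbb E\langle W,\mathcal TW\rangle\le\sum_{i=1}^n\mathbb E\langle W_i,\Lambda_iW_i\rangle\le(\lambda+c-2)\,\mathbb E\|W\|^2 .$$

By (5), every equilibrium satisfies $W=cW^*-\mathcal TW$. Hence

$$W=c\,(I+\mathcal T)^{-1}W^*, \tag{6}$$

and (5) then determines the announcements. Conversely, the announcements defined by (6) and (5) produce this $W$, so they form an equilibrium.

To cover mixed strategies, adjoin independent private coins to the types. The pure equilibrium remains an equilibrium of the enlarged structure, so it is still the only one.

**Participation.** By (4) and (5), a strategic agent's conditional utility is

$$\tfrac1c\langle x_i,\Lambda_ix_i\rangle+\tfrac\chi2\,\mathbb E[\|W_i\|^2\mid t_i]\ge0 .$$

An honest agent gets $\frac\chi2\|W_i\|^2\ge0$.

**Welfare.** The spectrum of $c(I+\mathcal T)^{-1}$ lies in $[\,c/(\bar\lambda+c-1),\ c\,]$. Take $c=1+\xi$ with $\xi=\xi(\bar\lambda)$. Since $(1-\xi)(\bar\lambda+\xi)=1+\xi$, this interval is $[1-\xi,1+\xi]$. So $\mathbb E\|W-W^*\|^2\le\xi^2\,\mathbb E\|W^*\|^2$, and (1) finishes the proof. ∎

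### A.3 Proof of Theorem 4.1

**The prior.** Let $\xi=\xi(n)$, $\alpha=n/\xi$ and $b=\xi/(n+\xi)$. Fix $\tau>0$ and a positive integer $N$. Put $\delta=b/\tau$ and $q=\tau/(1+\tau)$.

The type profiles are the vectors $y\in\mathbb Z_{\ge0}^n$ with $K=K(y):=N-\sum_iy_i\ge0$. Profile $y$ has probability proportional to

$$\phi(K)=q^K\binom{K+\alpha}{K}.$$

Set $\phi(-1)=0$. Returns are given by (3), with $\theta_i=\delta y_i+(2-\delta N)/n$. Thus $\sum_i\theta_i=2-\delta K$.

**Adding the constraints.** Fix an admissible mechanism. At profile $y$, let $u_i(y)$ be agent $i$'s expected utility, and let $\bar W(y)$ be the expected contract matrix.

A type $y_i\ge1$ can imitate type $y_i-1$. By (3), at profile $y$ this gives her $u_i(y-\mathbf e_i)+\delta\langle Z^i,\bar W(y-\mathbf e_i)\rangle$. Type $y_i=0$ has nonnegative expected utility. Sum these constraints over agent $i$'s types with the prior weights, and shift the index by $\mathbf e_i$:

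$$\sum_y\phi(K)\,u_i(y)\ \ge\ \sum_y\phi(K-1)\big[u_i(y)+\delta\langle Z^i,\bar W(y)\rangle\big]. \tag{7}$$

The weights in (7) are the same for every agent. Let $U=\sum_iu_i$. Sum (7) over $i$, use (2), multiply by $\tau$, and add $\sum_y\phi(K)U(y)$ to both sides. After rearranging,

$$\sum_y\phi(K)U(y)\le\sum_y\Big[\tilde\phi(K)U(y)-\tau\phi(K-1)\,\delta\lambda\,\langle Z,\bar W(y)\rangle\Big],$$

where $\tilde\phi(K)=(1+\tau)\phi(K)-\tau\phi(K-1)$. Pascal's identity gives

$$\tilde\phi(K)=(1+\tau)\,q^K\binom{K+\alpha-1}{K}>0,\qquad\tau\phi(K-1)=\frac K\alpha\,\tilde\phi(K).$$

Payments sum to zero at every profile. So (1) and Jensen's inequality give $U\le\langle W^*,\bar W\rangle-\frac12\|\bar W\|^2$. Maximizing over $\bar W(y)$ separately at each profile yields

$$\frac{\mathrm{SB}}{\mathrm{FB}}\le\frac{\sum_y\tilde\phi(K)\,\big\|W^*-(\lambda\delta K/\alpha)Z\big\|^2}{\sum_y\phi(K)\,\|W^*\|^2}. \tag{8}$$

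**Three limits.** First keep $\tau$ and $N$ fixed. By (2) and Cauchy–Schwarz,

$$\|W^*-(2-\delta K)Z\|^2\le(n-\lambda)\sum_i\theta_i^2 .$$

Put $c=1+\xi=1+n/\alpha$. As $\lambda\to n$, the right side of (8) converges, uniformly over networks, to

$$\frac{\sum_{K=0}^Nm_K\,\tilde\phi(K)\,(2-c\delta K)^2}{\sum_{K=0}^Nm_K\,\phi(K)\,(2-\delta K)^2},\qquad m_K=\binom{N-K+n-1}{n-1}.$$

Next let $N\to\infty$. The ratios $m_K/m_0$ are at most $1$ and tend to $1$. By dominated convergence, the factors $m_K$ drop out and the sums extend over all $K\ge0$.

Both $\tilde\phi$ and $\phi$ have total mass $(1+\tau)^{\alpha+1}$. Once normalized, they are negative binomial laws with shapes $\alpha$ and $\alpha+1$. Under shape $h$, the variable $\delta K$ has mean $hb$ and variance $hb^2(1+1/\tau)$. Finally let $\tau\to\infty$. Since $(\alpha+1)b=1$, the bound tends to

$$\frac{(2-c\alpha b)^2+c^2\alpha b^2}{1+b}. \tag{9}$$

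The relation $n=(1+\xi^2)/(1-\xi)$ gives $b=\xi(1-\xi)/(1+\xi)$ and $c\alpha b=1+\xi^2$. So the numerator of (9) is

$$(1-\xi^2)^2+\xi(1-\xi)(1+\xi^2)=(1-\xi)(1+2\xi-\xi^2).$$

Its denominator is $(1+2\xi-\xi^2)/(1+\xi)$. Hence (9) equals $1-\xi^2=\rho(n)$. Choosing $\tau$ large, then $N$ large, then $\eta$ small proves the theorem. ∎

### A.4 Proof of Theorem 4.3

For $s\in[1/\lambda,1]$, define

$$\beta_s=\frac{(1-s)^2}{(\lambda-1)s},\qquad k_s=2-s-\beta_s,\qquad\kappa_s=s\,k_s .$$

As $s$ increases, $\beta_s$ decreases from $1-1/\lambda$ to $0$. Direct substitution gives

$$k_s-1=\frac{(1-s)(\lambda s-1)}{(\lambda-1)s}\in[0,1),\qquad k_s+\lambda\beta_s=\frac1s . \tag{10}$$

The function minimized in the theorem is $\kappa_s/(1-\beta_s)$. It equals $1$ at both endpoints.

**Achievability.** Let $\bar W=\mathbb E W^*$ and $\tilde a_i=a_i-\mathbb Ea_i$. Put $m=\|\bar W\|^2$ and $v=\mathbb E\|W^*-\bar W\|^2$. Then $\mathrm{FB}=(m+v)/2$, and independence gives $v=\sum_i\mathbb E\langle\tilde a_i,D_i\tilde a_i\rangle$.

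For $(u,k)\in[0,1]\times[\frac12,2]$, consider the rule $W=u\bar W+k(W^*-\bar W)$, applied to the announced returns. Under truthful play its welfare is $F/2$, where

$$F=(2u-u^2)m+(2k-k^2)v .$$

Agent $i$'s expected contracts, given her announcement, are $x_i(a_i)=u\bar W_i+kD_i\tilde a_i$. The function

$$U_i(a_i)=\frac1{2k}\langle x_i,D_i^{-1}x_i\rangle$$

is convex and nonnegative, and its gradient is $x_i$. Charge an agent who announces $a_i$ the amount

$$\pi_i(a_i)=\langle a_i,x_i(a_i)\rangle-\tfrac12\mathbb E\big[\|W_i\|^2\mid a_i\big]-U_i(a_i).$$

If her true value is $a_i$ and she announces $a_i'$, she expects $U_i(a_i')+\langle a_i-a_i',x_i(a_i')\rangle\le U_i(a_i)$. So truth-telling is an equilibrium, and it gives her $U_i(a_i)\ge0$.

By Lemma A.1, $\sum_i\mathbb EU_i\le R/2$, where

$$R=\lambda u^2m/k+kv .$$

So the expected revenue $B=\sum_i\mathbb E\pi_i$ is at least $(F-R)/2$. If $F\ge R$, replace the charges by

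$$p_i=\pi_i-\frac Bn-\frac1{n-1}\sum_{j\ne i}(\pi_j-\mathbb E\pi_j).$$

These payments always sum to zero. By independence, they preserve incentives and add $B/n\ge0$ to each type's utility. The mechanism is then admissible.

It remains to maximize $F$ subject to $F\ge R$. The function $F$ is concave and $R$ is convex. The constraint is strict at $(u,k)=(1/(4\lambda),1/2)$. By Lagrange duality, with multiplier $\beta/(1-\beta)$, there is a $\beta\in[0,1)$ for which the optimum equals

$$\max_{u,k}\ \frac{F-\beta R}{1-\beta}.$$

We bound this maximum in two cases.

- If $\beta=\beta_s$ for some $s$, take $(u,k)=(\kappa_s,k_s)$. By (10), $u(1+\lambda\beta/k)=1$. Also $2-k-\beta=s$. Hence $F-\beta R=\kappa_s(m+v)$.
- If $\beta>1-1/\lambda$, take $(u,k)=(1/\lambda,1)$. Then $F-\beta R=m(2\lambda-1-\beta\lambda)/\lambda^2+(1-\beta)v\ge(1-\beta)(m+v)$.

In both cases the optimum is at least $\rho_{\rm ind}(\lambda)(m+v)$.

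**Impossibility.** Fix $s\in(1/\lambda,1)$ and drop the subscript $s$. Put $b=(k-1)/\beta>0$. Use the returns (3) with $\theta_i=\theta_0-Q_i^b$, where the $Q_i$ are independent and uniform on $[0,1]$. Write

$$\omega=\mathbb EQ_i^b=\frac1{1+b},\qquad\nu=\mathrm{Var}(Q_i^b)=\frac{b^2\omega^2}{1+2b}.$$

Choose $\theta_0$ so that $\bar\theta:=\mathbb E\theta_i=b\omega/(\lambda s)$.

Fix an admissible mechanism with expected welfare $V$. Let $U_i(\theta_i)$ be agent $i$'s conditional utility, and let $z_i(\theta_i)=\mathbb E[\langle Z^i,W\rangle\mid\theta_i]$. The incentive constraints give

$$U_i(\theta)\ge U_i(\theta')+(\theta-\theta')z_i(\theta').$$

So $U_i$ is convex, with derivative $z_i$ almost everywhere. Participation then gives $U_i(\theta)\ge\int_{\theta_0-1}^\theta z_i$. The inverse hazard rate of $\theta_i$ is $bQ_i^b$, so Fubini's theorem gives $\mathbb EU_i\ge\mathbb E[bQ_i^b\langle Z^i,W\rangle]$.

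Let $\psi_i=\theta_i-\beta bQ_i^b=\theta_0-kQ_i^b$. Since $V=\sum_i\mathbb EU_i$, Eq. (1) yields

$$(1-\beta)V\le\mathbb E\Big[\Big\langle\sum_i\psi_iZ^i,W\Big\rangle-\tfrac12\|W\|^2\Big]\le\tfrac12\,\mathbb E\Big\|\sum_i\psi_iZ^i\Big\|^2 .$$

By (10), $1-\kappa=\lambda\beta s$. Hence $\mathbb E\psi_i=\bar\theta-\beta b\omega=\kappa\bar\theta$. Using (2) and independence,

$$2(1-\beta)V\le\lambda^2\kappa^2\bar\theta^2+\lambda k^2\nu,\qquad2\,\mathrm{FB}=\lambda^2\bar\theta^2+\lambda\nu .$$

Finally, $k-s=\beta(1+2b)$, so

$$(k^2-\kappa)\nu=k\beta b^2\omega^2=\lambda\kappa(1-\kappa)\bar\theta^2 .$$

This identity says that $\lambda^2\kappa^2\bar\theta^2+\lambda k^2\nu=2\kappa\,\mathrm{FB}$. Therefore $V/\mathrm{FB}\le\kappa/(1-\beta)$. Minimizing over $s$ completes the proof. ∎

### A.5 Proof of Corollary 4.4

The first inequality is Theorem 3.4, and the second holds by definition. For the third, take $s=2/(\lambda+1)$ in Theorem 4.3 to get

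$$\rho_{\rm ind}(\lambda)\le\frac{2(3\lambda+1)}{(\lambda+1)(\lambda+3)} .$$

The polynomial $x^2+\lambda x-\lambda+1$ is increasing for $x\ge0$ and vanishes at $\xi$. At $x=\lambda/(\lambda+2)$ it equals $(1-x)^2>0$. So $\xi\le\lambda/(\lambda+2)$, and $\rho(\lambda)\ge4(\lambda+1)/(\lambda+2)^2$. The claim follows from

$$3(\lambda+1)^2(\lambda+3)-(3\lambda+1)(\lambda+2)^2=2\lambda^2+5\lambda+5>0. \qquad∎$$

### A.6 Proof of Proposition 5.1

Let $r^*$ be the equilibrium, and keep the honest announcements fixed. Define

$$\Phi(r)=\sum_{i\in S}\big[g_i(r_i^*,r_{-i})-g_i(r)\big].$$

This quadratic function vanishes at $r^*$. Its gradient in $r_j$ at $r^*$ is $-\nabla_{r_j}g_j(r^*)=0$. So $\Phi$ equals its second-order part in $r-r^*$.

By (4), each $g_i(r_i^*,r_{-i})$ is convex in $r$. By (1) and (4),

$$-\sum_{i\in S}g_i(r)=\tfrac12\|W\|^2-\langle W^*,W\rangle+\tfrac\chi2\sum_{j\notin S}\|W_j\|^2 .$$

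Hence $\Phi(r)\ge\frac12\|W-W^{\rm eq}\|^2$. The sum of $\Phi$ over the rounds is at most $\sum_{i\in S}R_i$. ∎

## B Analysis of Model Networks

### B.1 Proof of Proposition 6.1

Substitute $\Gamma^{1/2}W\Gamma^{1/2}$ for $W$ and $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ for $\Sigma$. This preserves the norm, the subspaces $\mathcal V_{-j}$ and the factor structure, so we may take $\Gamma=I$. Scaling the norm does not change $\lambda$. In this appendix we therefore use $\|W\|^2=\mathrm{tr}(W\Sigma W)$.

Write $\Sigma=\sum_ps_p\mathbf v_p\mathbf v_p^T$ with orthonormal $\mathbf v_p$. In this basis, $\|W\|^2=\sum_{p,q}\frac{s_p+s_q}2W_{pq}^2$.

Fix an agent $j$. The linear functionals that vanish on $\mathcal V_{-j}$ are $\varphi(W)=\mathbf x^TW\mathbf e_j$, and $\|\Pi_jW\|=\max_\varphi|\varphi(W)|/\|\varphi\|$. With $x_p=\mathbf v_p^T\mathbf x$ and $f_p=\mathbf v_p^T\mathbf e_j$, the dual norm is

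$$\|\varphi\|^2=\sum_{p,q}\frac{x_p^2f_q^2+x_pf_p\,x_qf_q}{s_p+s_q}. \tag{11}$$

The matrix with entries $1/(s_p+s_q)=\int_0^\infty e^{-ts_p}e^{-ts_q}\,dt$ is positive semidefinite. So $\|\varphi\|^2\ge\sum_px_p^2h_j(s_p)$, where $h_j(s)=[(sI+\Sigma)^{-1}]_{jj}$. Cauchy–Schwarz gives

$$\|\Pi_jW\|^2\le\sum_p\frac{(W\mathbf v_p)_j^2}{h_j(s_p)}. \tag{12}$$

For $s\ge0$, let $J=sI+\Delta$ and $C=sI+\Sigma$. Put $\ell_j(s)=1-J_{jj}h_j(s)$. These numbers are the diagonal entries of $I-J^{1/2}C^{-1}J^{1/2}$. That matrix has rank at most $d$ and eigenvalues in $[0,1)$. Hence $0\le\ell_j(s)<1$ and $\sum_j\ell_j(s)\le d$.

**General $\Delta$.** For any vector $\mathbf y$, Cauchy–Schwarz gives $y_j^2/h_j(s)\le\mathbf y^TC\mathbf y$. Therefore

$$\sum_j\frac{y_j^2}{h_j(s)}=\mathbf y^TJ\mathbf y+\sum_j\ell_j(s)\frac{y_j^2}{h_j(s)}\le(d+1)\,\mathbf y^TC\mathbf y .$$

Apply this with $s=s_p$ and $\mathbf y=W\mathbf v_p$, and sum over $p$. By (12),

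$$\sum_j\|\Pi_jW\|^2\le(d+1)\sum_p(W\mathbf v_p)^T(s_pI+\Sigma)(W\mathbf v_p)=2(d+1)\|W\|^2 .$$

**The case $\Delta=\sigma I$.** Now $\ell_j(s)=\sum_qf_q^2(s_q-\sigma)/(s+s_q)$ is nonincreasing in $s$. So $(1-\ell_j(0))/h_j(s)\le s+\sigma$. By (12) and $\sigma\le s_p$,

$$\sum_j(1-\ell_j(0))\|\Pi_jW\|^2\le\sum_p(s_p+\sigma)\,(W\mathbf v_p)^T(W\mathbf v_p)\le2\|W\|^2 .$$

Also $\sum_j\ell_j(0)\|\Pi_jW\|^2\le d\|W\|^2$. Adding these two bounds gives $\lambda\le d+2$. ∎

### B.2 One Investor and $n-1$ Funds (Example 6.2)

Take $W=\mathbf e_1\mathbf v^T+\mathbf v\mathbf e_1^T$, so that $\|W\|^2=2\epsilon$. We apply (11) to each agent.

- For $j=1$, take $\mathbf x=\mathbf v$. Then $\varphi(W)=1$ and $\|\varphi\|^2=1/(2\epsilon)$.
- For $j\ge2$, take $\mathbf x=\mathbf e_1$. Then $\varphi(W)^2=1/(n-1)$ and $\|\varphi\|^2\le\frac1{2\epsilon(n-1)}+1$.

In both cases $\|\Pi_jW\|^2\ge\|W\|^2/(1+2\epsilon n)$. Summing over $j$ gives $\lambda\ge n/(1+2\epsilon n)$.

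Let $\epsilon\to0$ and apply Theorem 4.1. This gives the upper bound in Corollary 4.2 and, with $n=d+2$, the upper bound in Corollary 6.3. The matching lower bounds follow from Theorem 3.4 with $\bar\lambda=n$ and, by Proposition 6.1, with $\bar\lambda=d+2$. For two agents, Lemma A.1 gives $\lambda=2=n$ on every network, so no limit is needed. ∎
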